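# A Short Proof of the Optimal Sign Conditions for a Product-constrained Least-squares Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The global search method of Andersson, Burdakov, Knutsson and Zikrin for multilinear least-squares problems rests on one theorem. It lists the sign combinations of the global minimizers of $\sum_i(\alpha_iu_i-\beta_i)^2$ subject to $u_1\cdots u_L=c$, where $c$ and all $\alpha_i$ are positive. We give a short, self-contained proof for every real $\beta$, including zero components and ties. The optimal value over an orthant is expressed through a symmetric, strictly decreasing function. One component-wise inequality between sorted vectors then gives necessity and sufficiency together.

**Keywords:** Global optimization; Multilinear least-squares; Optimality conditions; Sign combinations

## 1 Introduction

Let $c>0$, and let $\alpha,\beta\in R^L$, where all components of $\alpha$ are positive. The subject of this note is the problem

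$$
\begin{aligned}
\min_{u\in R^L}\quad & \sum_{i=1}^L(\alpha_iu_i-\beta_i)^2\\
\text{s.t.}\quad & u_1\cdots u_L=c .
\end{aligned}\tag{1}
$$

Its feasible set meets $2^{L-1}$ orthants, and the task is to decide which of them contain a global minimizer.

Problem (1) is the basic subproblem in the global search of Andersson, Burdakov, Knutsson and Zikrin [1] for the multilinear least-squares (MLLS) problem, which they apply to the design of filter networks. Their main result, Theorem 1 of [1], identifies all the optimal orthants. The signs of $u$ must follow those of $\beta$ whenever the constraint permits it. Otherwise, exactly one sign must be reversed, at any index where $|\beta_i|$ is smallest.

The only earlier proof of the full theorem known to us is that of [1]. It establishes necessity by contradiction in three situations. Each time, a minimizer is reflected in a hyperplane and a strict triangle inequality is applied at an auxiliary point. Sufficiency is then proved separately, by constructing new minimizers from a given one. A partial result appears in the work of Jaap and Sander on projection onto $SL(n)$ [5, Lemma 3.1]. By reversing pairs of signs, they show that a positive global minimizer exists when $\beta\ge0$ and $c=\alpha_1=\ldots=\alpha_L=1$.

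The rule of correcting a parity at the cheapest component is much older. It is Wagner's decoding rule for a single parity check [8], and it has counterparts for the nearest point of the lattice $D_n$ [3] and for the nearest rotation matrix [2, Remark 3.3]. A general setting for such symmetry arguments is provided by the rearrangement inequalities for finite reflection groups [4, 6]. None of these results is used below.

Our aim is to prove the full theorem by a single comparison. We borrow two devices: the change of variables from the proof in [1], and the splitting into an outer problem for the signs and an inner problem for the magnitudes, used for the MLLS problem in [1, 7]. What we add is the observation that the inner problems can be compared component-wise once their data are sorted. The reflections, the arguments by contradiction and the separate converse are then unnecessary.

Section 2 reduces (1) to a problem in the signs alone. The theorem is stated and proved in Section 3. Section 4 contains concluding remarks.

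## 2 Problem reformulation

We keep the notation of [1]. The symbol $\circ$ denotes the component-wise product, inequalities between vectors are component-wise, and $\|\cdot\|$ is the Euclidean norm. We write

$$
S^L=\{-1,+1\}^L,\qquad \sigma(u)=\operatorname{sign}(u_1)\cdots\operatorname{sign}(u_L),
$$

with $\operatorname{sign}(0)=0$. The set to be determined is

$$
S^*=\{\operatorname{sign}(u):\ u\text{ is a global minimizer in (1)}\}.
$$

Define

$$
M=\{r\in R^L:\ r>0,\ \ r_1\cdots r_L=c\,\alpha_1\cdots\alpha_L\}.
$$

This set is nonempty. It is also closed, since replacing $r>0$ by $r\ge0$ does not change it.

The substitution $\alpha\circ u=s\circ r$, with $s=\operatorname{sign}(u)$, matches the feasible points of (1) one-to-one with the pairs $(s,r)\in S^L\times M$ such that $\sigma(s)=1$. The objective function becomes

$$
\|s\circ r-\beta\|^2=\|\beta\|^2+\|r\|^2-2(s\circ\beta)^Tr .
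$$

Hence $S^*$ is the solution set of the outer problem

$$
\min_{s\in S^L}\ \psi(s\circ\beta)\qquad\text{s.t.}\quad\sigma(s)=1, \tag{2}
$$

where

$$
\psi(a)=\min_{r\in M}\ \bigl(\|r\|^2-2a^Tr\bigr),\qquad a\in R^L. \tag{3}
$$

The minimum in (3) is attained, because a continuous coercive function is minimized over a nonempty closed set.

We need two properties of $\psi$.

- *Symmetry.* Permuting the components of $a$ does not change $\psi(a)$, because permutations preserve both $M$ and the norm.

- *Strict decrease.* If $a\le a'$ and $a\ne a'$, then $\psi(a')<\psi(a)$. Indeed, let $r$ attain $\psi(a)$. Since $r>0$,

$$
\psi(a')\le\|r\|^2-2(a')^Tr<\|r\|^2-2a^Tr=\psi(a).
$$

## 3 Optimal sign conditions

Let $I$ be the set of indices $i$ at which $|\beta_i|$ is smallest.

**Theorem 1** (Andersson, Burdakov, Knutsson and Zikrin [1]) *Assume that $c>0$ and $\alpha>0$, and let $\beta\in R^L$ be arbitrary. Then $S^*$ consists exactly of the vectors $s\in S^L$ with $\sigma(s)=1$ that satisfy one of these conditions:*

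*(i) $\sigma(\beta)\ge0$, and $s_i=\operatorname{sign}(\beta_i)$ whenever $\beta_i\neq0$;*

*(ii) $\sigma(\beta)=-1$ and, for some $i_*\in I$, we have $s_{i_*}=-\operatorname{sign}(\beta_{i_*})$ and $s_i=\operatorname{sign}(\beta_i)$ for all $i\ne i_*$.*

**Proof.** Let $p_1\le\ldots\le p_L$ be the numbers $|\beta_i|$ in sorted order, and set

$$
q=(\sigma(\beta)\,p_1,\ p_2,\ \ldots,\ p_L)^T .
$$

Note that $q=p$ when $\sigma(\beta)\ge0$, because $\sigma(\beta)=0$ implies $p_1=0$.

Take any $s$ feasible in (2), and let $a_1\le\ldots\le a_L$ be the sorted components of $s\circ\beta$. We claim that

$$
a\le q. \tag{4}
$$

The absolute values of the components of $s\circ\beta$ are $p_1,\ldots,p_L$ in some order. So at least $j$ components do not exceed $p_j$, which gives $a_j\le p_j$ for every $j$. If $\sigma(\beta)=-1$, then $\sigma(s\circ\beta)=-1$, so some component is negative and $a_1\le-p_1$. This proves (4).

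For $\sigma(\beta)\ge0$, the equality $a=q$ means that $s\circ\beta$ has no negative component, which is (i). For $\sigma(\beta)=-1$, it means that $s\circ\beta$ has exactly one negative component and that this component equals $-p_1$, which is (ii).

Some feasible $s$ satisfies (i) or (ii). To obtain one, start from $\operatorname{sign}(\beta)$. If it has zeros, replace them by $\pm1$ so that $\sigma(s)=1$. If $\sigma(\beta)=-1$, reverse one sign at an index in $I$.

By symmetry, strict decrease and (4), every feasible $s$ satisfies

$$
\psi(s\circ\beta)=\psi(a)\ge\psi(q),
$$

with equality if and only if $a=q$. Thus $\psi(q)$ is the optimal value in (2), and it is attained exactly when (i) or (ii) holds. $\square$

## 4 Conclusions

The optimal sign conditions of [1] follow from inequality (4), because the inner optimal value $\psi$ is symmetric and strictly decreasing. Inequality (4) involves only $\beta$, which explains why $S^*$ does not depend on the positive coefficients $\alpha$ and $c$.

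The proof does not use the particular equation defining $M$. It applies unchanged when the constraint in (1) is replaced by

$$
\sigma(u)=1,\qquad(\alpha_1|u_1|,\ldots,\alpha_L|u_L|)^T\in M,
$$

where $M$ is any nonempty, closed, permutation-invariant subset of $R^L$ consisting of vectors with positive components. For instance, the same sign combinations are optimal under the constraint $c_1\le u_1\cdots u_L\le c_2$ with $0<c_1\le c_2$. The choice $\alpha=(1,\ldots,1)^T$ and $M=\{\alpha\}$ recovers Wagner's rule [8].
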